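\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adaptive Non-Local Means: Jumps of the Error Curve Govern the Worst-Case Number of Patch Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo non-local means compares a noisy patch with a random subset of a database of $n$ patches. We ask how many comparisons are needed when they can be chosen adaptively and can be inner products with arbitrary vectors. The query is a random database patch in Gaussian noise of variance $\sigma^2$, and the dimension $d$ is unrestricted. The answer depends on the error of full non-local means (NLM) as a function of the signal-to-noise ratio. First, for every database with polynomially bounded norms, $n^{\Lambda+\varepsilon}$ comparisons suffice on almost all patches whose error curves have no normalized jump larger than $\Lambda$. The resulting error is at most that of full NLM at a slightly higher noise level, plus $\varepsilon\sigma^2\log n$. With an index of quasi-polynomial size, whose construction time we do not bound, the query time is $O(dn^{\Lambda+\varepsilon})$. Second, for databases of energy $O(\sigma^2\log n)$ whose patches share a limiting error curve, we determine the exact worst-case trade-off between comparisons and error. If this curve is continuous, $n^{o(1)}$ adaptive comparisons always suffice, whereas non-adaptive methods can require $n^{1-o(1)}$.
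\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Given reference patches $x_1,\dots,x_n\in\R^d$ and a noisy patch $y$, non-local means (NLM) \cite{buades} returns
\begin{equation}\label{eq:nlm}
z(y)=\frac{\sum_j w_jx_j}{\sum_j w_j},\qquad w_j=e^{-|y-x_j|^2/(2\sigma^2)}.
\end{equation}
If $y$ is a uniformly chosen reference patch plus Gaussian noise of variance $\sigma^2$, this is the minimum mean squared error (MMSE) estimate. For that reason it has been used to measure the limits of denoising \cite{levin}. It is also the ideal denoiser of a diffusion model trained on the database \cite{biroli}.

Evaluating \eqref{eq:nlm} takes $n$ patch comparisons. Chan, Zickler and Lu \cite{chan} reduce this number by computing a random subset of the weights. They prove that their algorithm, Monte Carlo NLM (MCNLM), concentrates around \eqref{eq:nlm}. They also show that sampling improves when it is steered by a one-dimensional projection of the query.

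This last step makes the algorithm adaptive: one comparison decides which others to make. It is natural to repeat the step, choosing each new projection in the light of the previous ones. How many comparisons does the best such procedure need, and which property of the database decides this? We show that the deciding property is the largest \emph{jump} in the error of full NLM as the noise level varies.

\subsection{Related Work}

Earlier work falls into four groups.

\emph{1. Random sampling.} Importance sampling needs a number of samples exponential in the relative entropy between target and proposal \cite{chatterjee}. For uniform MCNLM, the mean of this relative entropy is the mutual information between the clean and noisy patches. The same threshold marks the onset of memorization in empirical diffusion models \cite{biroli,hunt}.

\emph{2. Search structures.} Trees \cite{adams}, inverted indices \cite{qiu} and hashing \cite{alrw,ckns} locate the patches with large weights. The general guarantees for hashing need a gap between distances, or a mean weight that is only polynomially small in $n$. When $d\gg\log n$, the noise alone makes every weight at most about $e^{-d/2}$, and the distances to competing patches agree up to a factor $1+o(1)$. These guarantees then save no power of $n$.

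\emph{3. Projections.} Principal components are a standard way to accelerate NLM \cite{tasdizen}. They provably help with noisy nearest neighbor search when the data lie in one low-dimensional subspace \cite{kannan}. Adaptive linear measurements have been analyzed for particular models, including sparse vectors \cite{acd}, tree-sparse vectors \cite{soni} and Gaussian mixtures \cite{braun}. We assume no subspace, tree or mixture model.

\emph{4. Phase transitions.} Statistical physics associates jumps of the MMSE with computational hardness \cite{zk}. Yu and Zadik \cite{yu} prove that instability of the MMSE rules out stable algorithms. Our upper bound goes in the other direction. To our knowledge, no earlier result bounds the cost of denoising an arbitrary database by the jumps of its MMSE.

\subsection{Contributions}

Throughout, the query is a noisy copy of a uniformly chosen database patch. A \emph{comparison} is an inner product of the query with a vector of the algorithm's choice. Equivalently, it is the difference of two squared patch distances, where the reference patches may be synthetic. The paper makes two contributions.

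\emph{1. An adaptive algorithm.} Theorem~\ref{thm:cells} shows that, at any noise level, every database is covered by cells in which the NLM normalizer can be approximated from $(\log n)^{O(1)}$ projections. Theorem~\ref{thm:upper} links these cells across noise levels. For databases with polynomially bounded norms, it approaches the error of full NLM with $n^{\Lambda+\varepsilon}$ comparisons, where $\Lambda$ bounds the normalized jumps of the per-patch error curves. It also bounds memory and query time.

\emph{2. Optimality.} For databases of energy $O(\sigma^2\log n)$ with a given limiting curve, Theorem~\ref{thm:exact} determines the worst-case error achievable with $n^\Lambda$ comparisons. One can follow full NLM down to the first jump larger than $\Lambda$, and in the worst case no further.

Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:perf} analyzes it, and Section~\ref{sec:opt} establishes its optimality. The proofs are in the Appendix.

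\section{Adaptive Non-Local Means}\label{sec:alg}

\textbf{Notation:} We rescale so that $\sigma=1$. Logarithms are natural, and $N=\log n$. The uniform distribution on the database is $P$, and $X\sim P$; repeated patches are allowed. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, $\gamma$ for the standard Gaussian measure, and $\mmse(X|V)=\E|X-\E[X|V]|^2$. For an orthogonal projection $\Pi$, the complementary projection is $\Pi^\perp$.

\subsection{The Error Curve}

Let $Y_s=sX+W_s$, where $W$ is a standard Brownian motion in $\R^d$. Then $Y_s/s$ is a noisy patch with noise variance $1/s$, and the query is $Y=Y_1$. When $X$ has a finitely supported law $Q$, we write $Q_s$ for the law of $Y_s$ and put
\[
L_{Q,s}(y)=\int e^{\ip{x}{y}-s|x|^2/2}\,Q(dx),\qquad z_{Q,s}=\nabla\log L_{Q,s}.
\]
Thus $L_{Q,s}$ is the density of $Q_s$ relative to pure noise, and $z_{Q,s}$ is full NLM with database $Q$. We omit $s$ from $L$ and $z$ when $s=1$.

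The \emph{error curve} of a patch $x$ is
\[
e_x(s)=\frac1N\,\E\big[\,|x-z_{P,s}(Y_s)|^2\;\big|\;X=x\big].
\]
Its average $e_P(s)=\E e_X(s)$ is nonincreasing, and $\frac N2\int_0^se_P=I(X;Y_s)\le N$ \cite{gsv}. Hence
\begin{equation}\label{eq:size}
\int_0^\infty e_P(s)\,ds\le2,\qquad e_P(s)\le 2/s .
\end{equation}
So $N$ is the natural unit of total squared error, whatever the dimension.

Fix a resolution $\delta\in(0,1)$ and define the levels
\[
s_k=(1+\delta)^{k-K-1},\qquad 0\le k\le K+1,
\]
where $K\ge2$ is the least integer with $s_1\max_j|x_j|^2\le1$. Let $\bar e_x(k)$ be the average of $e_x$ over $[s_{k-1},s_k]$. The \emph{largest jump} of $x$ at resolution $\delta$ is
\begin{equation}\label{eq:jump}
\Delta_\delta(x)=\max_{2\le k\le K}\ \frac{s_k}{2}\big[\bar e_x(k-1)-\bar e_x(k+1)\big].
\end{equation}

\begin{example}
Let the patches be orthogonal, with $|x_j|^2=aN$ and $a>2$. As $n\to\infty$, the curve tends to $a$ for $s<2/a$ and to $0$ for $s>2/a$. Its jump has normalized size $\frac12\cdot\frac2a\cdot a=1$, which corresponds to exhaustive search. Now concatenate $r$ independent blocks, each with $n^{1/r}$ orthogonal choices and each with a different threshold. The curve has $r$ jumps of size $1/r$, and $rn^{1/r}$ comparisons suffice.
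\end{example}

\subsection{The Algorithm}

A \emph{cell} $c$ is a sublist of the database together with an orthogonal projection $\Pi_c$. Let $\widehat P^c$ be the law of $\Pi_cx_j$ for $j$ uniform in $c$. The \emph{score} of the cell at level $s$ is
\[
S_c(y)=\frac{|c|}{n}L_{\widehat P^c,s}(y)=\frac1n\sum_{j\in c}e^{\ip{\Pi_cx_j}{y}-s|\Pi_cx_j|^2/2}.
\]
It depends only on $\Pi_cy$, so it costs $\operatorname{rank}\Pi_c$ comparisons.

At each level $s_k$, $2\le k\le K$, we use the cells given by Theorem~\ref{thm:cells} below, with a small parameter $\eta$. That theorem assigns to almost every patch $x$ a \emph{home cell} $c_k(x)$. We put $c_k(x)=\emptyset$ for the other patches, and delete cells that are home to no patch. At level $s_1$ there is a single cell, with $\Pi_c=0$, which is home to all patches. Consecutive levels are linked by
\[
q_k(c'|c,y)=\Pr\big[c_k(X)=c'\;\big|\;c_{k-1}(X)=c,\ \Pi_cY_{s_k}=\Pi_cy\big].
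\]

Algorithm~\ref{alg} follows a short list of cells from high noise to low noise, in the manner of beam search. Its first step produces the correct joint law, because $W_s-sW_1$ is independent of $(X,W_1)$. Each inner product with $Y_{s_k}$ then costs one comparison with $Y$.

\begin{algorithm}[h]
\caption{Adaptive Non-Local Means}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Query $Y$; parameters $\Lambda,\varepsilon,\eta$.
\STATE Set $Y_{s_k}=s_kY+W^\circ_{s_k}$, where $W^\circ$ is an independent Brownian bridge on $[0,1]$.
\STATE Let $\mathcal B$ contain the single cell of level $1$.
\FOR{$k=2,\dots,K$}
\STATE Collect all cells $c'$ of level $k$ with $q_k(c'|c,Y_{s_k})\ge n^{-\Lambda-\varepsilon/2}$ for some $c\in\mathcal B$.
\STATE Replace $\mathcal B$ by the $\lceil n^{3\eta}\rceil$ collected cells with the largest scores $S_{c'}(Y_{s_k})$, or by all of them if there are fewer.
\ENDFOR
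\STATE For each $c\in\mathcal B$, compute the projected NLM estimate $u_c=\E[\Pi_cX\mid c_K(X)=c,\ \Pi_cY_{s_K}]$.
\STATE Output the $u_c$ closest to $(Y-Y_{s_K})/(1-s_K)$, or $0$ if $\mathcal B$ is empty.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:perf}

\subsection{Information Inequalities}

We use the following published results.

\begin{lemma}\label{lem:tools}\
\begin{enumerate}
\item[(a)] (Verd\'u \cite{verdu}.) For finitely supported $Q,Q'$ and $X\sim Q$,
\begin{equation}\label{eq:verdu}
D(Q_s\|Q'_s)=\frac12\int_0^s\E|z_{Q,v}(Y_v)-z_{Q',v}(Y_v)|^2\,dv .
\end{equation}
\item[(b)] (Gaussian inequalities \cite{bgl}.) Let $\mu=f\gamma$ be a probability measure and $J(\mu)=\int|\nabla\log f|^2d\mu$. Then $D(\mu\|\gamma)\le\frac12J(\mu)$ (the log-Sobolev inequality), and $\mu$ can be coupled to $\gamma$ with mean squared distance at most $2D(\mu\|\gamma)$ (Talagrand's inequality). If $Z'\sim\mu$ and $Z_0\sim\gamma$ are independent, the law $\mu'$ of $\sqrt{1-\theta}Z'+\sqrt\theta Z_0$ satisfies $J(\mu')\le2D(\mu\|\gamma)/\theta$.
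\item[(c)] (Maurey--Pisier \cite{pisier}.) For smooth $F$ and $Z\sim\gamma$, $\E|F(Z)-\E F(Z)|^4\le3(\pi/2)^4\,\E|\nabla F(Z)|^4$.
\item[(d)] (Li--El Gamal \cite{li}.) For discrete $(X,g)$, one can write $g=\phi(X,T)$ with $T$ independent of $X$ and $H(g|T)\le I(g;X)+\log(1+I(g;X))+O(1)$.
\end{enumerate}
\end{lemma}

The last statement of (b) holds because, along the Ornstein--Uhlenbeck flow, $J$ is nonincreasing and equals the rate of decrease of $D$. The elapsed time is at least $\theta/2$.

\subsection{Low-Dimensional Cells}

The first theorem makes no assumption on the geometry of the database.

\begin{theorem}[Local Subspaces]\label{thm:cells}
For every $\eta\in(0,1)$ there are $C$ and $n_0$ such that the following holds for every database of $n\ge n_0$ patches, in any dimension, and every $s>0$. There is a family of cells with $\sum_c|c|\le2n$ and $\operatorname{rank}\Pi_c\le N^C$. All but a fraction $N^{-2}$ of the patches $x$ have a home cell $c(x)\ni x$ with
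\begin{equation}\label{eq:home}
\E\left[\log\frac{L_{P,s}(Y_s)}{S_{c(x)}(Y_s)}\;\middle|\;X=x\right]\le\eta N .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cells}.
\end{IEEEproof}

\begin{remark}
The proof splits the database until each piece, paired with its noisy version, is hypercontractive. The operator that takes conditional expectations then has only $N^{O(1)}$ large singular values on each piece. The NLM output is the image of the coordinate functions under this operator, so it lies near a subspace of that dimension. The decomposition is in the spirit of Arora, Barak and Steurer \cite{abs} and of Austin \cite{austin}. It uses the entropic form of hypercontractivity \cite{carlen,nair}, and the fact that hypercontractive chains on $n$ states mix in $O(\log\log n)$ steps \cite{dsc}.
\end{remark}

\subsection{General Bound for Adaptive NLM}

It remains to find the home cell of the unknown clean patch. Given its home at one level, the uncertainty about its home at the next level turns out to be bounded by the corresponding term of \eqref{eq:jump}. Time and memory below count operations on real numbers and table look-ups.

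\begin{theorem}[Adaptive NLM]\label{thm:upper}
Fix $b\ge1$ and $\delta,\varepsilon\in(0,1)$. There are $\eta$, $C$ and $n_0$ such that the following holds for every $\Lambda\ge0$, every $d$, and every database of $n\ge n_0$ patches with $|x_j|\le n^b$. Algorithm~\ref{alg} makes at most $n^{\Lambda+\varepsilon}$ comparisons. There is an event $A$ with
\[
\Pr[A]\ge\Pr[\Delta_\delta(X)\le\Lambda]-\varepsilon
\]
on which its output $\hat z$ satisfies
\begin{equation}\label{eq:main}
\frac1N\,\E\big[|\hat z-X|^2\,\mathbf 1_A\big]\le e_P\big((1+\delta)^{-2}\big)+\varepsilon .
\end{equation}
These guarantees can be met with either
\begin{enumerate}
\item[(a)] memory $O(ndN^C)$ and query time $O(dn^{\Lambda+\varepsilon}+nN^C)$, or
\item[(b)] memory $O(d\exp(N^C))$ and query time $O(dn^{\Lambda+\varepsilon})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

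The first term on the right of \eqref{eq:main} is the error of full NLM when the noise standard deviation is multiplied by $1+\delta$.

\begin{remark}
The theorem is informative in high dimension. Once $d$ is at least a fixed power of $n$, implementation (a) saves a power of $n$ over the $nd$ operations of full NLM whenever $\Lambda+\varepsilon<1$, using nearly linear memory. Implementation (b) is nontrivial once $d$ grows faster than every power of $\log n$; for polylogarithmic $d$ one could tabulate all queries. The constants are large, and we prove that the index exists without bounding the time needed to build it.
\end{remark}

\section{Optimal Number of Comparisons}\label{sec:opt}

\subsection{Formulation}

Fix $B>0$. Call $e:(0,\infty)\to[0,B]$ \emph{admissible} if it is nonincreasing and right-continuous and $\int_0^\infty e\le2$, in line with \eqref{eq:size}. A sequence of databases with $n\to\infty$ \emph{has limiting curve} $e$ if $|x_j|^2\le(B+o(1))N$ uniformly in $j$, and $e_X(s)\to e(s)$ in probability at every continuity point $s$. The dimensions are unrestricted. The size of the jump at $s$ is
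\[
\Delta(s)=\frac s2\,[e(s-)-e(s)].
\]
Since $\sum_s\Delta(s)\le\frac12\int_0^\infty e\le1$, only finitely many jumps exceed a given $\Lambda>0$. Let $s_\Lambda$ be the smallest $s\in(0,1)$ with $\Delta(s)>\Lambda$, and let $s_\Lambda=1$ if there is none.

In the lower bounds below, an algorithm knows the database, may be randomized, and has unlimited memory and computation. It sees the query only through comparisons. Its \emph{error} is $\E|\hat z-X|^2/N$.

\subsection{The Optimal Trade-off}

\begin{theorem}[Optimal Trade-off]\label{thm:exact}
Let $e$ be admissible and continuous at $1$, and let $\Lambda>0$ differ from all its jump sizes.
\begin{enumerate}
\item[(a)] For every sequence of databases with limiting curve $e$, error $e(s_\Lambda-)+o(1)$ is achievable with $n^\Lambda$ comparisons.
\item[(b)] There is a sequence with limiting curve $e$ and $d=O(n)$ on which every algorithm making $n^\Lambda$ comparisons has error at least $e(s_\Lambda-)-o(1)$.
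\item[(c)] On the same sequence, every algorithm making $n^\Lambda$ \emph{non-adaptive} comparisons has error at least $e(t)-o(1)$, for each $t$ with $\frac12\int_0^t[e(s)-e(t)]\,ds>\Lambda$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

Full NLM has error $e(1)+o(1)$. By (a) and (b), the worst-case exponent of the number of comparisons needed to match it is therefore exactly
\[
\sup_{0<s<1}\ \frac s2\,[e(s-)-e(s)] .
\]
The continuous part of the decrease of $e$ contributes nothing to this exponent. By (c), non-adaptive methods pay for the whole decrease. These methods include MCNLM with any sampling pattern that does not depend on the query.

\begin{example}
Let $e(s)=4\max(1-s,0)$. Full NLM has error $o(1)$. For \emph{every} sequence of databases with this curve, $n^{o(1)}$ adaptive comparisons also give error $o(1)$. On the sequence in (b), any $n^\Lambda$ non-adaptive comparisons with $\Lambda<1$ leave an error of at least $4(1-\sqrt\Lambda)-o(1)$.
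\end{example}

\begin{remark}
Since $z(Y)=\E[X|Y]$, we have $\E|\hat z-z(Y)|^2=\E|\hat z-X|^2-Ne_P(1)$. When $s_\Lambda=1$, part (a) thus reproduces the full NLM output itself, up to $o(N)$. Both outputs have squared norm $O(N)$, so this remains true for any query distribution within $o(1)$ of $P_1$ in total variation. This covers test patches from outside the database, provided the database represents their noisy distribution that accurately.
\end{remark}

\section{Conclusion}

Steering NLM by projections of the query becomes much more powerful when it is repeated across noise levels. For databases with a limiting error curve and energy $O(\log n)$, the worst-case number of comparisons is determined by the largest jump of that curve. The upper bound extends to all databases with polynomially bounded norms. Our results are asymptotic, and we have not tested the algorithm on images. It remains open whether the cells can be computed efficiently, and whether the query time in Theorem~\ref{thm:upper}(b) is possible with polynomial memory.

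\appendices

\section{Proof of Theorem~\ref{thm:cells}}\label{app:cells}

We use Lemmas~\ref{lem:split} and~\ref{lem:near} from Appendix~\ref{app:aux}, and the following identity. Let $X\sim Q$, let $c=c(X)$ be a label, and let $Q^c$ be the law of $X$ given $c$. For any finitely supported laws $R^c$,
\begin{equation}\label{eq:identity}
H(c)+\E\log\frac{L_{Q,s}(Y_s)}{L_{R^c,s}(Y_s)}=H(c|Y_s)+\E\,D(Q^c_s\|R^c_s).
\end{equation}
It follows from $I(c;Y_s)=\E\log(L_{Q^c,s}/L_{Q,s})(Y_s)$.

Replacing $x_j$ by $\sqrt s\,x_j$, we may assume $s=1$. Steps 1--4 prove an averaged statement: for every law $Q$ on at most $n$ points and every $\theta\in(0,\frac12]$, there is a partition of its support into cells of rank at most $N^{C(\theta)}$ with
\begin{equation}\label{eq:avg}
H(c)+\E\log L_Q(Y)-\E\log L_{\widehat Q^c}(Y)=O(\theta N+\log N).
\end{equation}
Here $X\sim Q$, $\widehat Q^c$ is the law of $\Pi_cX$ given $c$, and the implied constants are absolute.

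\emph{Step 1: a random label.} Put $\kappa=\theta^2$. With independent standard Gaussians $Z',Z_0$, let
\[
Y'=X/\sqrt{1-\theta}+Z',\qquad Y''=\sqrt{1-\theta}\,Y'+\sqrt\theta\,Z_0=X+Z''.
\]
The pair $(X,Y'')$ has the same law as $(X,Y)$.

Choose a finite quantization $V$ of $Y'$ such that
\begin{equation}\label{eq:quant}
\E\big|\E[X|Y',g]-\E[X|V,g]\big|^2\le1
\end{equation}
for every $g$ generated from $(X,V)$. To do so, use one bin of very small probability, and other bins on which each $\Pr[X=x|Y']$ varies by a factor very close to $1$. Conditioning on $g$ multiplies the posterior given $Y'$ and the posterior given $V$ by the same weights $\Pr[g|x,V]$. So they stay equally close in ratio, up to normalization, and \eqref{eq:quant} follows because $X$ is bounded. Taking $g$ constant and using \eqref{eq:size} gives $\mmse(X|V)\le2N+1$.

Apply Lemma~\ref{lem:split} to $(X,V)$ to obtain $g$ and $\Pi_g$. Since $g$ is generated from $(X,V)$,
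\begin{equation}\label{eq:noise}
I(g;Y''|X)\le I(g;Y'|X)=I(g;V|X)\le2\kappa N,
\end{equation}
and $I(g;X|Y')\le I(g;X|V)\le2\kappa N$. Mutual information is concave in the signal-to-noise ratio and at most $N$, so $I(X;Y'|Y'')\le\theta N/(1-\theta)$. Therefore
\begin{equation}\label{eq:verified}
I(g;X)-I(g;Y'')\le I(g;X|Y'')\le I(X;Y'|Y'')+I(g;X|Y')=O(\theta N).
\end{equation}

\emph{Step 2: outside the subspace, the query looks like noise.} Let $\mu_g=h_g\gamma$ be the law of $Y''$ given $g$. Let $f_{x,g}\gamma$ be the law of $Z''$ given $X=x$ and $g$. Differentiating
\[
h_g(y)=\sum_x\Pr[x|g]\,e^{\ip xy-|x|^2/2}f_{x,g}(y-x)
\]
gives
\[
\nabla\log h_g(Y'')=\E\big[X+\nabla\log f_{X,g}(Z'')\;\big|\;Y'',g\big].
\]
By Lemma~\ref{lem:tools}(b) and \eqref{eq:noise}, $\E|\nabla\log f_{X,g}(Z'')|^2\le4\theta N$. By Jensen's inequality, \eqref{eq:quant} and Lemma~\ref{lem:split}, $\E|\E[\Pi_g^\perp X|Y'',g]|^2=O(\kappa N+1)$. Hence
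\[
\E|\Pi_g^\perp\nabla\log h_g(Y'')|^2=O(\theta N+1).
\]

Let $\widehat Q^g$ be the law of $\Pi_gX$ given $g$. By the chain rule, $D(\mu_g\|\widehat Q^g_1)$ is the sum of a marginal term for $\Pi_gY''$ and a conditional term for $\Pi_g^\perp Y''$. The marginal term has mean at most $I(g;Y''|X)$, by data processing. The reference measure in the conditional term is standard Gaussian, so we can apply the log-Sobolev inequality with $\Pi_gY''$ fixed. This gives
\[
\E\,D(\mu_g\|\widehat Q^g_1)=O(\theta N+1).
\]
Also $\E D(\mu_g\|\gamma)=\E\log L_Q(Y)+I(g;Y'')$. Subtracting, and using \eqref{eq:verified}, we obtain
\begin{equation}\label{eq:primed}
\E\log L_{\widehat Q^g}(Y'')\ge\E\log L_Q(Y)+I(g;X)-O(\theta N+1).
\end{equation}

\emph{Step 3: fresh noise.} Given $(X,g)$, couple $Z''$ to a standard Gaussian $Z$ by Talagrand's inequality. Then $Z$ is independent of $(X,g)$, and $\E|Z-Z''|^2\le4\kappa N$ by \eqref{eq:noise}. The function
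\[
F(w)=\log L_{\widehat Q^g}(X+w)-\ip Xw
\]
is convex, and
\[
|\nabla F(w)|^2=|z_{\widehat Q^g}(\Pi_gX+w)-\Pi_gX|^2+|\Pi_g^\perp X|^2.
\]
At $w=Z''$, the first term has mean $O(N)$ by Lemma~\ref{lem:near}, \eqref{eq:noise} and $H(X|g)\le N$. The second has mean $O(N)$ by Lemma~\ref{lem:split}. Convexity and the Cauchy--Schwarz inequality give
\[
\E F(Z)\ge\E F(Z'')+\E\ip{\nabla F(Z'')}{Z-Z''}\ge\E F(Z'')-O(\theta N).
\]
Since $\E\ip XZ=\E\ip X{Z''}=0$, inequality \eqref{eq:primed} also holds with $Y''$ replaced by $Y=X+Z$.

\emph{Step 4: a deterministic partition.} Write $g=\phi(X,T)$ as in Lemma~\ref{lem:tools}(d), with $(X,T)$ independent of $Z$. By Step 3,
\[
H(g|T)+\E\log L_Q(Y)-\E\log L_{\widehat Q^g}(Y)\le O(\theta N+\log N).
\]
Fix a value of $T$ for which the conditional version of the left side is at most its mean. Partition the support by the value $g$ of $\phi(\cdot,T)$, and give the corresponding cell $c$ the projection $\Pi_g$. Among probability densities relative to $\gamma$ that depend only on $\Pi_cy$, the expected logarithm given $c$ is largest for $L_{\widehat Q^c}$. Replacing $L_{\widehat Q^g}$ by $L_{\widehat Q^c}$ proves \eqref{eq:avg}.

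\emph{Step 5: assigning homes.} Let $G$ be the set of patches that have no home yet, and suppose $\beta=P(G)>N^{-2}$. Apply \eqref{eq:avg} to $Q=P(\cdot|G)$, with $\theta$ a small multiple of $\eta$. The resulting cells have $S_c=\beta\,Q(c)L_{\widehat Q^c}$. Let $U=\log(L_P/S_{c(X)})(Y)$, with $X\sim Q$.

Since $\E\log(L_P/L_Q)(Y)\le0$, we have $\E U\le O(\theta N+\log N)$. Since $L_P\ge\beta L_Q$, we have $\E e^{-U}\le1$, so the negative part of $U$ has mean at most $1$. The positive part of $U$ therefore has mean at most $\eta N/2$ for large $n$. By Markov's inequality, at least half of $G$ satisfies \eqref{eq:home}.

Give those patches their homes, keep all the cells, and repeat with the remaining patches. The sets $G$ shrink at least by half in each round, so $\sum_c|c|\le2n$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Here $K=O(N)$. We choose $\eta<\varepsilon\delta/50$, to be reduced further in Step 4, and take $n$ large. Implied constants may depend on $b,\delta,\varepsilon,\eta$, except in Step 4. A subscript $G$ denotes conditioning on $X\in G$. Write $c_k=c_k(X)$, and let $P^G$ and $P^{G,c_k}$ be the corresponding conditional laws of $X$.

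\emph{Step 1: restriction to subsets.} Let $G$ be a set of patches with homes at level $k$, and suppose $P(G)\ge N^{-2}$. Then $L_{P^G,s}\le N^2L_{P,s}$. Also $H_G(c_k)\le\E_G\log(2n/|c_k|)$, because $\sum_c|c|\le2n$. By \eqref{eq:identity} and \eqref{eq:home},
\begin{equation}\label{eq:subset}
H_G(c_k|Y_{s_k})+\E_G\,D\big(P^{G,c_k}_{s_k}\,\big\|\,\widehat P^{c_k}_{s_k}\big)\le\eta N+\log(2N^2)\le2\eta N .
\end{equation}
This includes $k=1$: there $S_c=1$ and $s_1|x_j|^2\le1$, so the left side of \eqref{eq:home} is at most $1$ by Jensen's inequality.

Let $M_G(v)=\mmse_G(X|Y_v)$. By \eqref{eq:verdu}, applied to $P^G$ and $P$,
\begin{equation}\label{eq:curveG}
N\E_Ge_X-M_G\ge0,\qquad\int_0^1\big(N\E_Ge_X(v)-M_G(v)\big)\,dv\le4\log N .
\end{equation}

\emph{Step 2: the next home is collected.} Fix $2\le k\le K$. Write $s=s_k$, $c=c_{k-1}$, $c'=c_k$, $\Pi=\Pi_c$, and
\[
\ell(x)=\E[-\log q_k(c'|c,Y_s)\mid X=x].
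\]
Let $G$ consist of the patches that have homes at both levels and satisfy
\[
\Delta_\delta(x)\le\Lambda\quad\text{and}\quad\ell(x)>(\Lambda+\varepsilon/3)N.
\]
We claim that $P(G)<N^{-2}$. Suppose otherwise.

Conditioning on $G$ changes the joint law of $(c,c',\Pi Y_s)$ by at most $2\log N$ in relative entropy. Hence
\begin{align}
\E_G\ell(X)&\le H_G(c'|c,\Pi Y_s)+2\log N\notag\\
&\le2\eta N+I_G(c';\Pi^\perp Y_s\mid c,\Pi Y_s)+2\log N,\label{eq:ell}
\end{align}
where the second line uses \eqref{eq:subset}. This mutual information is at most the mean relative entropy of $\Pi^\perp Y_s$, given $(c,c',\Pi Y_s)$, from pure noise. Put $m=\E_G[X|Y_s,c,c']$. This is the gradient of the conditional log-likelihood ratio, so the log-Sobolev inequality for variance $s$ gives
\begin{equation}\label{eq:lsi}
I_G(c';\Pi^\perp Y_s\mid c,\Pi Y_s)\le\frac s2\,\E_G|\Pi^\perp m|^2 .
\end{equation}

For $v\in[s_{k-2},s_{k-1}]$ let $m_v=\E_G[X|Y_v,c]$. Since $Y_s$ is sufficient for the path up to time $s$, we have $m_v=\E_G[m|Y_v,c]$. Orthogonality gives
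\begin{align}
\E_G|\Pi^\perp m|^2&\le\E_G|\Pi^\perp m_v|^2+\E_G|m-m_v|^2\notag\\
&\le\E_G|\Pi^\perp m_v|^2+M_G(v)-\E_G|X-m|^2 .\label{eq:pyth}
\end{align}
We average over $v$, on an interval of length at least $\delta s/4$, and bound the three terms in turn.

The vector $z_{\widehat P^c,v}$ lies in the range of $\Pi$. So \eqref{eq:verdu} and \eqref{eq:subset} show that the first term has integral at most $4\eta N$, and average at most $16\eta N/(\delta s)$.

The second term has average at most $N\E_G\bar e_X(k-1)$, by \eqref{eq:curveG}.

For the third term, we use the relation between information and MMSE, conditionally on $(c,c')$:
\begin{align*}
\frac{\delta s}2\,\E_G|X-m|^2&\ge I_G(X;Y_{s_{k+1}}\mid Y_s,c,c')\\
&\ge I_G(X;Y_{s_{k+1}}\mid Y_s)-H_G(c,c'|Y_s)\\
&\ge\frac{\delta s}2\,N\E_G\bar e_X(k+1)-2\log N-4\eta N .
\end{align*}
The last line uses \eqref{eq:subset} at both levels, and \eqref{eq:curveG}.

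Substituting these bounds in \eqref{eq:ell}--\eqref{eq:pyth} gives
\[
\frac{\E_G\ell(X)}N\le\frac s2\,\E_G\big[\bar e_X(k-1)-\bar e_X(k+1)\big]+\frac{14\eta}\delta+o(1)<\Lambda+\frac\varepsilon3 .
\]
This contradicts the definition of $G$ and proves the claim.

Given $X=x$, the variable $\log q_k(c'|c,Y_s)$ is a constant plus a difference of two log-likelihood ratios. Both underlying laws give $\Pi x$ mass at least $1/n$. By Lemma~\ref{lem:near}, after rescaling to $s=1$, its fourth central moment is $O(N^2)$. Consequently, outside an event of probability $O(N^{-2})$, the condition $\Delta_\delta(X)\le\Lambda$ implies
\begin{equation}\label{eq:collect}
q_k(c_k|c_{k-1},Y_{s_k})\ge e^2\,n^{-\Lambda-\varepsilon/2}.
\end{equation}

\emph{Step 3: the home cell is retained.} Rescale to $s_k=1$, and let $x$ have home $c$. Given $X=x$,
\[
\E\log L_P(Y)\ge|x|^2/2-N,\qquad\E\log S_c(Y)\le|\Pi_cx|^2/2 .
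\]
The first bound keeps only the term of $x$, and the second is the nonnegativity of relative entropy. Together with \eqref{eq:home}, they give $|\Pi_c^\perp x|^2\le4N$.

By Lemma~\ref{lem:near}, $\log(L_P/S_c)(x+Z)$ is the sum of $\ip{\Pi_c^\perp x}Z$ and two terms with fourth central moments $O(N^2)$. Thus $L_P(Y)\le n^{2\eta}S_c(Y)$, except with probability $O(N^{-2})$.

Moreover, $\E[\sum_{c'}S_{c'}(Y)/L_P(Y)]\le2$, so this ratio is at most $N^2$, except with probability $2N^{-2}$. Outside these events, at most $e^2N^2n^{2\eta}\le n^{3\eta}$ cells of level $k$ have a score of at least $e^{-2}S_c(Y)$.

Take a union bound over the $O(N)$ levels. There is an event $A$, of probability at least $\Pr[\Delta_\delta(X)\le\Lambda]-O(1/N)$, on which $c_k\in\mathcal B$ at every level. It is determined by $X$ and the path up to time $s_K$.

\emph{Step 4: the output.} Let $G$ be the set of patches with homes at level $K$. Put $c=c_K$ and $m_v=\E_G[X|Y_v,c]$. Among estimators with values in the range of $\Pi_c$ that use only $c$ and $(\Pi_cY_v)_{v\le s_K}$, the best is $u_c$. So, for $v\in[s_{K-1},s_K]$,
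\[
\E_G|X-u_c|^2\le\E_G|X-m_v|^2+\E_G|m_v-z_{\widehat P^c,v}(Y_v)|^2 .
\]
By \eqref{eq:verdu} and \eqref{eq:subset}, the last term is at most $16\eta N/\delta$ for some such $v$. Therefore
\begin{equation}\label{eq:uc}
\E\big[|X-u_c|^2\mathbf 1_A\big]\le Ne_P(s_{K-1})+16\eta N/\delta .
\end{equation}

The held-out patch $(Y-Y_{s_K})/(1-s_K)$ equals $X+Z/\sqrt{1-s_K}$. Here $Z$ is standard Gaussian and independent of $X$, $A$ and the candidates, and $1-s_K\ge\delta/2$. On $A$, let $\Xi$ be the largest of $0$ and the inner products of $Z$ with the unit vectors pointing from $u_c$ to the other candidates. The selection rule gives
\[
|\hat z-X|^2-|u_c-X|^2\le2\sqrt{2/\delta}\;\Xi\,|\hat z-u_c| .
\]
By the triangle inequality, $|\hat z-X|\le|u_c-X|+2\sqrt{2/\delta}\,\Xi$. There are at most $\lceil n^{3\eta}\rceil$ candidates, so $\E[\Xi^2\mathbf 1_A]=O(\eta N)$.

Since $s_{K-1}=(1+\delta)^{-2}$, \eqref{eq:size} gives $e_P(s_{K-1})\le8$. Minkowski's inequality and \eqref{eq:uc} now give \eqref{eq:main} with $O(\sqrt{\eta/\delta})$ in place of $\varepsilon$, where the constant is absolute. Choose $\eta$ so that this term is at most $\varepsilon/2$.

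\emph{Step 5: cost.} Let $N^{C_0}$ bound the ranks. Each cell of $\mathcal B$ causes at most $n^{\Lambda+\varepsilon/2}$ cells to be collected. The number of comparisons is thus $O(Kn^{3\eta+\Lambda+\varepsilon/2}N^{C_0})\le n^{\Lambda+\varepsilon}$.

For (a), store for each cell an orthonormal basis of its subspace, and the coordinates and home labels of its patches. Given the projected query, $S_c$, $q_k(\cdot|c,\cdot)$ and the coordinates of $u_c$ are sums over the cell, each costing $O(|c|N^{C_0})$. Since $\sum_c|c|\le2n$ at each level, the bounds follow.

For (b), round each coordinate of the projected query to a multiple of $n^{-2b-1}$, and tabulate these three outputs. Discard a cell if one of its coordinates exceeds $2n^b$ in absolute value; for the home cells this has total probability $o(1)$. Log-likelihood ratios are $n^b$-Lipschitz and posterior means are $n^{2b}$-Lipschitz, so rounding changes them by $o(1)$. The factors $e^2$ in Steps 2 and 3, and the remaining $\varepsilon/2$ in Step 4, absorb these changes. Each table has $\exp(O(N^{C_0+1}))$ entries, of size $O(n+d)$ each. \hfill$\blacksquare$

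\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $\alpha$ be the finite measure on $(0,\infty)$ with $\alpha((s,\infty))=e(s)$.

\emph{Part (a).} Add noise to the query to obtain $Y_{s_\Lambda}$, and rescale the patches by $\sqrt{s_\Lambda}$. This leaves jump sizes unchanged, so we may assume $s_\Lambda=1$. The jump sizes are summable and none equals $\Lambda$. We can therefore choose $\Lambda'\in(0,\Lambda)$ strictly above $\sup_{0<s<1}\Delta(s)$.

The bound on the energy gives $e_x\le4B+o(1)$. So the terms of \eqref{eq:jump} with $s_k\le\Lambda'/(3B)$ are below $\Lambda'$. For fixed $\delta$ there are finitely many other terms. By bounded convergence, each converges in probability to a limit that is at most $\frac{s_k}2\alpha((s_{k-2},s_{k+1}))$. These intervals lie in $(0,1)$ and shrink with $\delta$. By compactness, all the limits are below $\Lambda'$ once $\delta$ is small. Hence $\Pr[\Delta_\delta(X)\le\Lambda']\to1$.

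Apply Theorem~\ref{thm:upper} with $\Lambda'$ and $\varepsilon<\Lambda-\Lambda'$. Outside $A$, the squared error is at most $(4B+o(1))N$. Letting $\delta$ and $\varepsilon$ tend to $0$ slowly proves (a).

\emph{The hard databases.} Take a finite grid $0<t_1<\dots<t_r$. Put $a_i=\alpha([t_i,t_{i+1}))$, with $t_{r+1}=\infty$, and drop the grid points with $a_i=0$. Then
\[
\sum_ia_it_i\le\int_0^\infty e\le2,\qquad\sum_{i\ge j}a_i=e(t_j-).
\]
Build a tree in which each node of depth $i-1$ has $M_i=\lfloor n^{a_it_i/2}\rfloor$ children. Give every edge its own coordinate axis. The patch of a leaf has entry $\sqrt{a_iN}$ on the $i$th edge of its path, and zero elsewhere. There are at most $n$ leaves and $O(n)$ coordinates. Repeat the leaves equally often to obtain between $n/2$ and $n$ patches; this changes $N$ by $O(1)$.

Let $R_j$ be the part of $X$ on the edges of depth greater than $j$, and put
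\[
\Gamma_j(s)=\log(M_1\cdots M_j)+s|R_j|^2/2 .
\]
Conditioning on the first $j$ edges shows that $I(X;Y_s)\le\Gamma_j(s)$. Conversely,
\[
I(X;Y_s)=-\E\log\int e^{\ip{x-X}{W_s}-s|x-X|^2/2}\,P(dx).
\]
Group the leaves $x$ by the number $j$ of edges they share with $X$, and average the integral over the noise off the path of $X$. The result is at most $\sum_je^{-\Gamma_j(s)-\ip{R_j}{W_s}}$. By Jensen's inequality, $I(X;Y_s)\ge\min_j\Gamma_j(s)-O(\sqrt N)$. Hence
\[
\frac{I(X;Y_s)}N\to\frac12\sum_ia_i\min(s,t_i).
\]

Now let the grid increase to a dense set containing all atoms of $\alpha$, slowly enough that $\min_iM_i\to\infty$ and the errors above remain $o(N)$. Then $I(X;Y_s)/N\to\frac12\int_0^se$. Since $e_P$ is monotone, it converges to $e$ at continuity points. By symmetry, $e_x=e_P$ for every patch. So the sequence has limiting curve $e$.

\emph{Part (b).} If $s_\Lambda=1$, the bound is the MMSE itself. Otherwise, let $t_j=s_\Lambda$. Reveal the first $j-1$ edges of $X$ to the algorithm. It must then estimate $R=R_{j-1}$ from comparisons with $R+Z$.

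We use a change of measure, as in adaptive sensing \cite{acd}. We may assume that the comparison vectors $v_1,v_2,\dots$ are orthonormal, and that the estimate of $R$ has squared norm at most $BN$. Let $\mathbb P_R$ be the law of the algorithm's transcript, and $\mathbb P_0$ its law when the input is $Z$ alone. By the chain rule,
\[
D(\mathbb P_0\|\mathbb P_R)=\frac12\,\E_0\sum_i\ip{v_i}R^2 .
\]
The vector $R$ lies in one of $M_j$ equally likely, mutually orthogonal subspaces. So $\E\ip vR^2\le BN/M_j$ for every unit vector $v$. Under $\mathbb P_0$ the $v_i$ do not depend on $R$, and therefore
\begin{equation}\label{eq:lower}
\E\,D(\mathbb P_0\|\mathbb P_R)\le\frac{n^\Lambda BN}{2M_j}.
\end{equation}
This tends to $0$, because $a_jt_j/2\ge\Delta(s_\Lambda)>\Lambda$.

By Pinsker's inequality, the mean squared error is within $o(N)$ of that of an estimate independent of $R$. Such an estimate has mean squared error at least $|R|^2-|\E R|^2\ge Ne(t_j-)-BN/M_j$. This proves (b).

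\emph{Part (c).} Let $t_j$ be the last grid point with $t_j\le t$, and repeat the argument. The comparison vectors no longer depend on the revealed edges, so we may average over those edges too. This replaces $M_j$ in \eqref{eq:lower} by $M_1\cdots M_j$. Finally,
\[
\frac{\log(M_1\cdots M_j)}N\ge\frac12\int_{(0,t]}s\,\alpha(ds)-o(1)=\frac12\int_0^t[e(s)-e(t)]\,ds-o(1),
\]
and $e(t_j-)\ge e(t)$. \hfill$\blacksquare$

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:split}
Let $X\in\R^d$ take at most $n\ge3$ values, let $V$ take finitely many values, and let $0<\kappa\le\frac12$. There are a finite-valued $g$, jointly distributed with $(X,V)$, and projections $\Pi_g$ of rank at most $e\kappa^{-2}N^{(4/\kappa)\log(1/\kappa)}$, such that
\begin{gather*}
I(g;X|V)+I(g;V|X)\le2\kappa N,\\
\E\big|\E[\Pi_g^\perp X|V,g]\big|^2\le2\kappa\,\mmse(X|V),\qquad\E|\Pi_g^\perp X|^2\le2\,\mmse(X|V).
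\end{gather*}
\end{lemma}

\begin{IEEEproof}
Put $r=2-\kappa$. For a joint law $\nu$ with marginals $\nu_X,\nu_V$, let
\[
\Phi(\nu)=rH(\nu)-H(\nu_X)-H(\nu_V).
\]
Among all finite mixtures $\sum_g\pi_g\nu_g$ equal to the law of $(X,V)$, choose one that maximizes $\sum_g\pi_g\Phi(\nu_g)$. A maximizer exists by continuity and Carath\'eodory's theorem. Let $g$ be the index of the component.

Comparison with the trivial mixture gives $I(g;X)+I(g;V)\ge rI(g;X,V)$. Hence
\[
I(g;X|V)+I(g;V|X)\le\kappa I(g;X,V)\le\kappa\big(N+I(g;V|X)\big),
\]
which proves the first claim.

Fix a component $\nu$ and a law $\lambda\ll\nu$. For small $a>0$, we can split $\nu$ into $a\lambda$ and a remainder. Per unit mass of $\nu$, this changes the objective by
\[
a\big[D(\lambda_X\|\nu_X)+D(\lambda_V\|\nu_V)-rD(\lambda\|\nu)\big]+O(a^2).
\]
By maximality, the bracket is nonpositive. The Gibbs variational principle then gives, for positive $f$ and $h$,
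\[
\log\E_\nu f(X)h(V)=\max_\lambda\big\{\E_\lambda\log(fh)-D(\lambda\|\nu)\big\}\le\log\|f\|_r+\log\|h\|_r .
\]
Let $\mathsf Af=\E_\nu[f(X)|V]$ and $\mathsf T=\mathsf A^*\mathsf A$. If $f\ge0$ and $\|f\|_1=1$, then duality and H\"older's inequality give
\[
\|\mathsf Tf\|_2\le\|\mathsf Af\|_2\le\|f\|_r\le\|f\|_2^{1-\kappa/2}.
\]
The operator $\mathsf T$ preserves such functions, so we may iterate. Take $k=\lceil(2/\kappa)\log N\rceil$, so that $(1-\kappa/2)^k\le1/N$. With $f_x=\mathbf 1_x/\nu_X(x)$,
\[
\operatorname{tr}\mathsf T^{2k}=\sum_x\nu_X(x)\|\mathsf T^kf_x\|_2^2\le\sum_x\nu_X(x)^{1-1/N}\le n^{1/N}=e .
\]
Thus at most $e\kappa^{-2k}$ eigenvalues of $\mathsf T$ are at least $\kappa$.

Expand $X=\sum_iv_i\varphi_i(X)$, with $v_i\in\R^d$, in orthonormal eigenfunctions $\varphi_i$ of $\mathsf T$ with eigenvalues $\tau_i\in[0,1]$. Let $\Pi_g$ project onto the span of the $v_i$ with $\tau_i\ge\kappa$. Its rank is as stated. Moreover,
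\[
\E_\nu|\Pi_g^\perp X|^2\le\sum_{\tau_i<\kappa}|v_i|^2\le2\sum_i(1-\tau_i)|v_i|^2=2\,\mmse_\nu(X|V),
\]
and $\E_\nu|\E_\nu[\Pi_g^\perp X|V]|^2\le\kappa\,\E_\nu|\Pi_g^\perp X|^2$. Average over $g$, and use $\mmse(X|V,g)\le\mmse(X|V)$.
\end{IEEEproof}

\begin{lemma}\label{lem:near}
Let $Q$ have at most $n$ atoms, and let $x$ be one of them. If $w$ has law $\mu$, then
\[
\E|z_Q(x+w)-x|^2\le4\log\frac1{Q(x)}+16\big(D(\mu\|\gamma)+\log(\sqrt2\,n)\big).
\]
If $Q(x)\ge1/n$ and $Z\sim\gamma$, then $\log L_Q(x+Z)-\ip xZ$ has fourth central moment $O(N^2)$.
\end{lemma}

\begin{IEEEproof}
Let $\Xi$ be the largest of $0$ and the numbers $\ip{x'-x}w/|x'-x|$, over the atoms $x'\ne x$. The posterior $\pi$ at $x+w$ maximizes
\[
\E_\pi\big[\ip{x'-x}w-|x'-x|^2/2\big]-D(\pi\|Q).
\]
Put $\rho^2=\E_\pi|x'-x|^2$. Comparing $\pi$ with the point mass at $x$ gives $\rho^2/2\le\rho\,\Xi+\log(1/Q(x))$. Hence
\[
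|z_Q(x+w)-x|^2\le\rho^2\le4\log(1/Q(x))+4\Xi^2 .
\]
Under $\gamma$, $\E e^{\Xi^2/4}\le\sqrt2\,n$. The Gibbs variational principle now gives the first claim. The same exponential bound gives $\E\Xi^4=O(N^2)$ under $\gamma$. The second claim follows from Lemma~\ref{lem:tools}(c), since the gradient of the function in question is $z_Q(x+Z)-x$.
\end{IEEEproof}

\end{document}
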